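\documentclass[reqno,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{definition*}{Definition}
\theoremstyle{remark}
\newtheorem*{remark*}{Remark}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\C}{\mathbb C}
\newcommand{\eps}{\varepsilon}
\newcommand{\mc}{\mathcal}
\newcommand{\sto}{\rightsquigarrow}
\newcommand{\ot}{\otimes}

\title{Nielsen's conjecture for random mixed states of two qudits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Nielsen conjectured, and Jain, Kwan and Michelen proved, that one random bipartite pure state of large dimension can almost never be converted to another by local operations and classical communication. The proof rests on a majorisation criterion which is not available for mixed states.

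We prove the mixed-state version of the conjecture for equal local dimensions. Let $\rho$ and $\sigma$ be independent random states on $\C^d\ot\C^d$, induced by environments of dimensions $r$ and $s$. If $r=s\ge2$ (this includes Lebesgue measure on the set of all states), then the probability that $\sigma$ is entangled and can be obtained exactly from one copy of $\rho$, even with postselection, is at most $Ce^{-cd^2}$.

We also locate the point at which such a conversion becomes possible. For $r\ge3$ the threshold is $s\approx d^2\min(r,d)$, up to a factor $O(\log^2\min(r,d))$. For $r\ge d\log^{12}d$ it is asymptotically equal to the threshold at which $\sigma$ becomes separable. Finally, for entangled targets on $\C^d\ot\C^d$ chosen in advance, there is a sharp transition at $r=4d^2$. Below it, some such target is typically reachable from $\rho$, and above it each such target is typically unreachable.
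\end{abstract}

\maketitle

\section{Introduction}

Two distant parties, Alice and Bob, share a quantum state $\rho$. Each of them can act on their own half, and they can exchange classical messages. We write $\rho\to\sigma$ if some protocol of this kind (an \emph{LOCC} protocol, see \cite{CLMOW}) turns one copy of $\rho$ into $\sigma$ with certainty. For pure states, Nielsen~\cite{Nie} identified this relation with majorisation of Schmidt coefficients, and he conjectured that two random pure states of large dimension are almost never comparable. Jain, Kwan and Michelen~\cite{JKM} proved the conjecture, using a central limit theorem for the eigenvalues of Wishart matrices.

Pure states form a null set in the space of all states, so this leaves open whether most \emph{entangled states} are incomparable. For mixed states there is no reduction to a question about eigenvalues. Necessary conditions for convertibility are known~\cite{HTU}, but in general no finite list of entanglement monotones is sufficient~\cite{Gou}. In this paper we answer the question for the standard family of random mixed states~\cite{ZS}.

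\begin{definition*}
Let $G$ be a $d^2\times r$ matrix with independent standard complex Gaussian entries. The \emph{induced measure} $\mu_{d,r}$ is the law of the state $GG^\dagger/\tr(GG^\dagger)$ on $\C^d\ot\C^d$. Equivalently, one traces out the last factor (the \emph{environment}) from a uniformly random pure state on $\C^d\ot\C^d\ot\C^r$.
\end{definition*}

The case $r=1$ is Nielsen's setting, and $\mu_{d,d^2}$ is normalised Lebesgue measure on the set of all states. Our negative results hold for a relation that is more permissive than LOCC. Write $\rho\sto\sigma$ if
\[
\sigma=\sum_i(A_i\ot B_i)\rho(A_i\ot B_i)^\dagger
\]
for some finite list of $d\times d$ matrices $A_i,B_i$, which we call \emph{filters}. This holds whenever an LOCC protocol (or a separable operation) produces $\sigma$ with any positive probability of success.

Separable states can be prepared from nothing, so they must be excluded as targets. With that exception, Nielsen's conjecture holds for every induced measure.

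\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ such that the following holds for all $d,r\ge2$. If $\rho$ and $\sigma$ are independent samples from $\mu_{d,r}$, then
\[
\P[\rho\sto\sigma\text{ and }\sigma\text{ is entangled}]\le Ce^{-cd^2}.
\]
\end{theorem}

Aubrun, Szarek and Ye~\cite{ASY} found a \emph{separability threshold} $s_0=s_0(d)$, with $cd^3\le s_0\le Cd^3\log^2d$. For fixed $\eps>0$, a sample from $\mu_{d,s}$ is with high probability entangled if $s\le(1-\eps)s_0$, and separable if $s\ge(1+\eps)s_0$. (``With high probability'' refers to the limit $d\to\infty$, in which $r$ and $s$ may depend on $d$.) Together with \cite{JKM}, Theorem~\ref{thm:main} therefore shows that two samples from $\mu_{d,r}$ are typically LOCC-incomparable for all $1\le r\le(1-\eps)s_0$. It also applies inside the critical window around $s_0$.

\begin{remark*}
The case $r=1$ is different in two ways. A pure state $\rho$ of full Schmidt rank satisfies $\rho\sto\sigma$ for every $\sigma$, and even the probability that $\rho\to\sigma$ appears numerically to decay only polynomially~\cite{CFFG}.
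\end{remark*}

\begin{remark*}
Random pure states can be converted to each other \emph{approximately}, since their Schmidt coefficients are nearly equal. This also fails for mixed states. If $r$ is between a large constant and $d^2$, then with high probability every state reachable from $\rho$ is at trace distance at least $c$ from $\sigma$ (Proposition~\ref{prop:middle}).
\end{remark*}

\subsection{Environments of different sizes}
A larger environment makes a state noisier, so one expects $\rho\to\sigma$ once the environment of $\sigma$ is large enough. Our second theorem says how large it must be.

\begin{theorem}\label{thm:phase}
There are absolute constants $c,C>0$ such that the following holds. Let $d\ge3$, let $\rho\sim\mu_{d,r}$ and $\sigma\sim\mu_{d,s}$ be independent, and let $r_*=\min(r,d)$.
\begin{enumerate}[(i)]
\item If $s\ge Cd^2r_*$, then $\P[\rho\to\sigma]\ge1-Ce^{-cd}$.
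\item If $r\ge3$ and $s\le cd^2r_*/\log^2r_*$, then $\P[\rho\sto\sigma]\le Ce^{-cd}$.
\item Fix $\eps>0$ and suppose $r\ge d\log^{12}d$. If $s\le(1-\eps)s_0$ then $\P[\rho\sto\sigma]\to0$, and if $s\ge(1+\eps)s_0$ then $\P[\rho\to\sigma]\to1$.
\end{enumerate}
\end{theorem}

For $r=d^a$ and $s=d^b$ with $a>0$, the boundary is thus $b=2+\min(a,1)$. Part (iii) is perhaps the most surprising. When $1<a<2$, the source typically has entanglement of formation $\log d-O(1)$, which is nearly the maximum possible~\cite{HLW}. A target with $2<b<3$ typically has positive partial transpose (it is \emph{PPT})~\cite{Aub}, and is within trace distance $o(1)$ of the maximally mixed state. The conversion is still impossible, and the source does not improve even the leading constant of the threshold for preparing $\sigma$ from nothing.

\subsection{Prescribed targets}
For large environments, we will deduce Theorem~\ref{thm:main} from a result in which the target is an arbitrary entangled state.

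\begin{theorem}\label{thm:fixed}
Fix $\eps>0$ and let $\rho\sim\mu_{d,r}$.
\begin{enumerate}[(i)]
\item There are entangled states $\omega_d$ on $\C^d\ot\C^d$ such that $\P[\rho\to\omega_d]\to1$ whenever $r\le(4-\eps)d^2$.
\item There is $c_\eps>0$ such that if $d$ is large in terms of $\eps$ and $r\ge(4+\eps)d^2$, then $\P[\rho\sto\tau]\le e^{-c_\eps r}$ for every fixed entangled state $\tau$ on $\C^d\ot\C^d$.
\end{enumerate}
\end{theorem}

The value $4d^2$ is Aubrun's threshold for the PPT property~\cite{Aub}, and (i) follows quickly from his theorem. The content is in (ii). The state $\rho$ stays entangled until $r$ has order $d^3$, and the protocol may depend on $\rho$, yet the entanglement cannot be brought into any form specified beforehand.

The closest earlier work that we know concerns detection. Liu, Liu, Chen and Ma~\cite{LLCM} showed that a fixed entanglement witness detects $\rho$ with probability $e^{-\Omega(r)}$. They extended this to Lipschitz families of witnesses, when $r$ exceeds the number of parameters by a logarithmic factor. See also Aubrun and Szarek~\cite{AS} on the number of positive maps needed to detect entanglement. In our setting both parties apply arbitrary filters, and the normalised witnesses that arise do not depend on the filters in a Lipschitz way.

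\begin{remark*}
We only treat single copies and equal local dimensions. We do not know whether the logarithm in Theorem~\ref{thm:phase}(ii) is needed, and for $r\le2$ and $s\ne r$ we prove only the upper bound (i).
\end{remark*}

\subsection{Discussion of proof ideas}
A filter pair has $2d^2$ complex parameters. When $r,s\le d^2/9$, this is too few to map the range of $\rho$ into the range of $\sigma$. Counting parameters is a familiar tool for multipartite pure states (see for example \cite{GKW}), but it says nothing once $\sigma$ has full rank.

For larger $s$ we use $\sigma$ as its own witness, showing that every state reachable from $\rho$ has overlap with $\sigma$ smaller than $\tr\sigma^2$. The obstacle is that filters can be very badly conditioned, so that the normalising constant is hard to control. We cap the singular values of both filters at the $k$-th largest, where $k\approx d/r_*$. The capped filters behave well, and the remainder has Schmidt rank less than $2k$. This matches the protocol for Theorem~\ref{thm:phase}(i), which extracts a maximally entangled state of rank about $k$.

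To obtain the exact threshold in Theorem~\ref{thm:phase}(iii) we need a nearly optimal witness, and none is known explicitly. We use the displacement from $\sigma$ to the nearest separable operator. It is a Lipschitz function of $\sigma$, and this makes it too evenly spread to correlate with any filtered version of $\rho$.

For Theorem~\ref{thm:fixed}(ii), we fix a witness for $\tau$ and consider its orbit under filters. A bound on sign patterns of polynomials shows that the orbit has small covering numbers, whatever the witness is. To reach the constant $4$, we prove that the PPT condition is almost sufficient for separability within any constant multiple of the Gurvits--Barnum ball, for perturbations that are small on all product vectors (Theorem~\ref{thm:ppt}).

\section{Proof of Nielsen's conjecture for mixed states}

Here we prove Theorem~\ref{thm:main} and Theorem~\ref{thm:phase}(ii), assuming Theorem~\ref{thm:fixed}(ii), which is proved in Section~\ref{sec:fixed}. The letters $c,C$ denote absolute constants that may change from line to line. We assume throughout that $d$ is large, since small $d$ can be absorbed into $C$.

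\subsection{Filters and witnesses}
We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_2$ for the Frobenius norm. We identify $\C^d\ot\C^d$ with the $d\times d$ matrices, so that $A\ot B$ acts by $Z\mapsto AZB^{\mathsf T}$ and Schmidt rank is matrix rank. For an operator $X$ on this space, let $X^{A,B}=(A\ot B)X(A\ot B)^\dagger$, and let $X^\Gamma$ be the partial transpose on Alice's factor. For Hermitian $X$, let $\|X\|_\ot$ be the maximum of $|\langle x\ot y,X(x\ot y)\rangle|$ over unit vectors $x,y$. The norm of a matrix is at most twice its numerical radius, with equality of the two for Hermitian matrices. Applying this in $y$ and then in $x$ gives
\begin{equation}\label{eq:polar}
|\langle x\ot y,X(x'\ot y')\rangle|\le2\|X\|_\ot\qquad\text{for unit vectors }x,y,x',y'.
\end{equation}

Let $\mc S$ be the closed convex cone of unnormalised separable states. By a \emph{witness} we mean any Hermitian $W$ with $\tr(WS)\ge0$ for all $S\in\mc S$. Filters map witnesses to witnesses. Gurvits and Barnum~\cite{GB} proved that $I+X\in\mc S$ if $X$ is Hermitian and $\|X\|_2\le1$. Equivalently,
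\begin{equation}\label{eq:GB}
\|W\|_2\le\tr W\qquad\text{for every witness }W.
\end{equation}

Let $G$ and $G'$ be the Gaussian matrices defining $\rho\sim\mu_{d,r}$ and $\sigma\sim\mu_{d,s}$, and put
\[
\Delta=GG^\dagger/r-I,\qquad\Delta'=G'G'^\dagger/s-I.
\]
For Hermitian $E$, Bernstein's inequality \cite[Theorem~2.8.1]{Ver} gives
\begin{equation}\label{eq:bern}
\P[|\tr(E\Delta)|\ge t]\le2\exp\big(-cr\min(t^2/\|E\|_2^2,\ t/\|E\|)\big).
\end{equation}
For a set $\mc X$ of matrices, let $\mc I(\mc X)=\int_0^\infty\sqrt{\log N(\mc X,u)}\,du$, where $N(\mc X,u)$ is the number of operator-norm balls of radius $u$ needed to cover $\mc X$. If $\mc X$ lies in the image of $\mc X_1\times\mc X_2$ under a map that is $L$-Lipschitz in each variable, then $\mc I(\mc X)\le CL(\mc I(\mc X_1)+\mc I(\mc X_2))$. The next two lemmas are standard, and are proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:net}
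Let $1\le k\le d$ and $t>0$.
\begin{enumerate}[(a)]
\item With probability at least $1-\exp(Ckd-cr\min(t,t^2))$, we have $|\langle v,\Delta v\rangle|\le t$ for all unit vectors $v$ of Schmidt rank at most $k$.
\item With probability at least $1-\exp(Ckd-crk^2)$, we have $|\tr((p\ot q)\Delta)|\le k^2/2$ for all orthogonal projections $p,q$ of rank $k$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:entropy}
Let $a\ge b$. The set of $a\times b$ matrices with $\|X\|_2\le1$ and $\|X\|\le\delta$ has $\mc I\le C\sqrt a\log(2+\delta\sqrt b)$. The set of $a\times b$ contractions has $\mc I\le C\sqrt{ab}$.
\end{lemma}

When $r\ge d^2$ we will sometimes truncate. By Lemma~\ref{lem:net}(a) with $k=d$, we have $\|G\|\le C\sqrt r$ with probability at least $1-e^{-r}$. Let $\hat G$ be the nearest matrix to $G$, in Frobenius norm, that satisfies this bound, and let $\hat\Delta=\hat G\hat G^\dagger/r-I$. Then $\hat\Delta$ is a $Cr^{-1/2}$-Lipschitz function of $G$ in Frobenius norm, and $\E\|\hat\Delta-\Delta\|_2^2\le Ce^{-cr}$. By Gaussian concentration \cite[Theorem~5.2.2]{Ver}, every real $1$-Lipschitz function $f$ satisfies
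\begin{equation}\label{eq:conc}
\P\big[|f(\hat\Delta)-\E f(\hat\Delta)|\ge t\big]\le2e^{-crt^2}.
\end{equation}

\subsection{Small environments}

\begin{proposition}\label{prop:small}
Suppose $r,s\le d^2/9$, and either $r\ge3$ or $r=s=2$. Then $\P[\rho\sto\sigma]=0$.
\end{proposition}

\begin{proof}
Let $\mc V,\mc V'$ be the ranges of $\rho,\sigma$, viewed as spaces of matrices. The matrices of corank at least $j$ form a cone of codimension $j^2$. Taking $j=\lceil d/3\rceil$, we see that almost surely all nonzero elements of $\mc V$ and $\mc V'$ have rank greater than $2d/3$.

If $\rho\sto\sigma$, then $0\ne A\mc VB^{\mathsf T}\subseteq\mc V'$ for some $A,B$, so $A$ and $B$ have rank greater than $2d/3$. By Sylvester's inequality, $AZB^{\mathsf T}\ne0$ for every nonzero $Z\in\mc V$. Hence $A\mc VB^{\mathsf T}$ has dimension $r$, and in particular $s\ge r$.

Condition on $\mc V$. The $s$-dimensional spaces that contain an $r$-dimensional space of the form $A\mc VB^{\mathsf T}$ make up a constructible set of dimension at most $2d^2+(s-r)(d^2-s)$. If $r\ge3$, then $r(d^2-s)>2d^2$, so this is less than the dimension $s(d^2-s)$ of the Grassmannian. Almost surely $\mc V'$ avoids this set.

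If $r=s=2$, we use the classical invariant of a matrix pencil (cf.~\cite{CMS}). View the columns of $G$ as matrices $G_1,G_2$, let $f(u,v)=\det(uG_1+vG_2)$, and define $f'$ from $G'$ in the same way. If $A\mc VB^{\mathsf T}=\mc V'$, then $f'$ is obtained from $f$ by a linear change of variables and a scaling. So it lies in a variety of dimension at most $5$, determined by $G$, in the $(d+1)$-dimensional space of binary forms. The polynomial map $G'\mapsto f'$ is surjective (consider diagonal matrices), so this has probability zero.
\end{proof}

\subsection{Intermediate environments}
Every state $\tau$ with $\rho\sto\tau$ is a convex combination of matrices $TT^\dagger$, where $T$ belongs to
\[
\mc T=\{(A\ot B)G:\|(A\ot B)G\|_2=1\}.
\]
We first bound the size of this set.

\begin{lemma}\label{lem:orbit}
If $r_*$ exceeds a large constant, then $\mc I(\mc T)\le Cdr_*^{-1/2}\log r_*$ with probability at least $1-Ce^{-c(r+d)}$.
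\end{lemma}

\begin{proof}
Let $k=\lceil C_1d/r\rceil$ for a large constant $C_1$, so that $k\le d$ and $d/r_*\le k\le Cd/r_*$. By Lemma~\ref{lem:net}, with the stated probability we have $\|\Delta\|_\ot\le Ck$, and the conclusion of Lemma~\ref{lem:net}(b) holds. The first fact says that, for every unit vector $z\in\C^r$, the vector $Gz$ is a $d\times d$ matrix of operator norm at most $C\sqrt{rk}$. Therefore
\begin{equation}\label{eq:lipG}
\|(A\ot B)G\|\le C\sqrt{rk}\,\min(\|A\|\|B\|_2,\ \|A\|_2\|B\|).
\end{equation}
Call $A$ \emph{flat} if $\|A\|_2^2\ge k\|A\|^2$. For nonzero flat $A$, the matrix $A^\dagger A/\|A\|_2^2$ is a convex combination of matrices $p/k$, with $p$ a projection of rank $k$. So the second fact gives
\begin{equation}\label{eq:flat}
\|(A\ot B)G\|_2^2\ge\tfrac r2\|A\|_2^2\|B\|_2^2\qquad\text{for flat }A,B.
\end{equation}

Now take $T=(A\ot B)G\in\mc T$. Lowering the largest $k-1$ singular values of $A$ to the $k$-th one gives a flat matrix $R_AA$, where $0\le R_A\le I$ and $I-R_A$ has rank at most $k-1$. Define $R_B$ in the same way. Then
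\begin{equation}\label{eq:split}
T=(R_A\ot R_B)T+((I-R_A)\ot I)T+(R_A\ot(I-R_B))T,
\end{equation}
and each term has Frobenius norm at most $1$.

By \eqref{eq:flat}, the first term equals $\sqrt{2/r}\,(A'\ot B')G$ for some $A',B'$ in the set
\[
\mc B=\{X:\|X\|_2\le1,\ \|X\|\le k^{-1/2}\}.
\]
By \eqref{eq:lipG}, this expression is $C\sqrt k$-Lipschitz in each of $A',B'\in\mc B$. Lemma~\ref{lem:entropy} gives $\mc I(\mc B)\le C\sqrt d\log r_*$, so the set of possible first terms has $\mc I\le C\sqrt{kd}\log r_*$.

The other two terms vanish unless $k\ge2$, in which case $r<C_1d$. They have the form $(Z\ot I)L$ or $(I\ot Z)L$, where $Z$ is a $d\times k$ contraction and $L$ is a $kd\times r$ matrix with $\|L\|_2\le1$. By Lemma~\ref{lem:entropy}, these sets also have $\mc I\le C\sqrt{kd}\log r_*$. The result follows from \eqref{eq:split}.
\end{proof}

We use the following case of a theorem of Krahmer, Mendelson and Rauhut~\cite[Theorem~3.1 and (2.1)]{KMR}, obtained by applying it to the linear maps $G'\mapsto T^\dagger G'$.

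\begin{theorem}\label{thm:KMR}
Let $\mc T$ be a fixed set of $d^2\times r$ matrices of Frobenius norm $1$, and let $\gamma\ge\max(1,\mc I(\mc T))$. For $t>0$,
\[
\P\Big[\sup_{T\in\mc T}\big|\|T^\dagger G'\|_2^2-s\big|\ge C\gamma(\gamma+\sqrt s)+t\Big]\le2\exp\big(-c\min(t^2/(\gamma^2+s),\ t)\big).
\]
\end{theorem}

\begin{proposition}\label{prop:middle}
There are constants $C_0,c_0>0$ such that the following holds when $r_*\ge C_0$ and $s\le c_0d^2r_*/\log^2r_*$. With probability at least $1-C\exp(-c\min(r+d,\,d^2,\,d^4/s))$, every state $\tau$ with $\rho\sto\tau$ satisfies $\|\tau-\sigma\|_1\ge c\min(1,d/\sqrt s)$.
\end{proposition}

\begin{proof}
Let $M=G'G'^\dagger$. Condition on an outcome of $G$ satisfying Lemma~\ref{lem:orbit}, and apply Theorem~\ref{thm:KMR} with $\gamma=Cdr_*^{-1/2}\log r_*$ and $t=d^2/8$. For suitable $C_0,c_0$ we have $C\gamma(\gamma+\sqrt s)\le d^2/8$. So, with the required probability,
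\begin{equation}\label{eq:upper}
\tr(\tau M)\le s+d^2/4\qquad\text{for every state $\tau$ with }\rho\sto\tau.
\end{equation}

On the other hand, writing $M_0$ for the traceless part of $M$, we have
\[
\tr(\sigma M)=\tr M/d^2+\|M_0\|_2^2/\tr M.
\]
By \eqref{eq:bern}, the first term is at least $s-d^2/100$, except with probability $2\exp(-c\min(d^6/s,d^4))$. For the second, split the rows $g_i$ of $G'$ into two nearly equal groups $J_1,J_2$, and let $m=\sum_{i\in J_1}\|g_i\|^2$. Given the rows in $J_1$, the quantities $\sum_{i\in J_1}|\langle g_i,g_j\rangle|^2$ for $j\in J_2$ are independent. Each is a combination of standard exponential variables with nonnegative weights summing to $m$. By Bernstein's inequality, except with probability $Ce^{-cd^2}$ their sum is at least $0.45d^2m$, and also $m\ge0.45\tr M$. This sum appears twice in $\|M_0\|_2^2$, so $\|M_0\|_2^2\ge0.4d^2\tr M$, and hence $\tr(\sigma M)\ge s+d^2/3$.

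Comparing with \eqref{eq:upper} gives $d^2/12\le\tr((\sigma-\tau)(M-sI))\le s\|\Delta'\|\,\|\sigma-\tau\|_1$. Finally, by Lemma~\ref{lem:net}(a), we have $s\|\Delta'\|\le C(d^2+d\sqrt s)$ with probability at least $1-e^{-d^2}$.
\end{proof}

\subsection{Putting the pieces together}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $2\le r\le d^2/9$ use Proposition~\ref{prop:small}. For $d^2/9<r<5d^2$ use Proposition~\ref{prop:middle}, whose failure probability is then at most $Ce^{-cd^2}$. For $r\ge5d^2$, condition on an entangled outcome of $\sigma$ and apply Theorem~\ref{thm:fixed}(ii) with $\eps=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:phase}(ii)]
If $r_*\ge C_0$, use Proposition~\ref{prop:middle}, noting that $d^4/s\ge d$. Otherwise $3\le r<C_0$, and for small enough $c$ the hypothesis gives $s\le d^2/9$, so Proposition~\ref{prop:small} applies.
\end{proof}

\section{Environments of different sizes}

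\subsection{A conversion protocol}
A positive operator has \emph{Schmidt number} at most $k$ if it is a sum of terms $vv^\dagger$ with $v$ of Schmidt rank at most $k$. By Nielsen's theorem, any state of this kind can be prepared by LOCC from a maximally entangled state of rank $k$. The following lemma rests on the decomposition of isotropic states from \cite{TH}; see \cite{SWZ} for the volume of the sets involved.

\begin{lemma}\label{lem:schmidt}
Let $X$ be Hermitian, and suppose $|\langle v,Xv\rangle|\le k/(4d)$ for all unit vectors $v$ of Schmidt rank at most $k$. Then $I+X$ is positive and has Schmidt number at most $k$.
\end{lemma}

\begin{proof}
Let $p$ be a uniformly random projection of rank $k$ on $\C^d$. The map $Z\mapsto\frac dk\E[pZp]$ is unitarily covariant and trace-preserving, so it equals $Z\mapsto\lambda Z+(1-\lambda)\tr(Z)I/d$ for some $\lambda$. Comparing the traces of the two maps gives $\lambda=(kd-1)/(d^2-1)\ge k/(2d)$.

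Let $\bar X$ be the average of $X^{U,I}$ over unitaries $U$, and put $Y=I+\lambda^{-1}(X-(1-\lambda)\bar X)$. Then $\frac dk\E\,Y^{p,I}=I+X$. By hypothesis $\langle v,Yv\rangle\ge0$ for all $v$ of Schmidt rank at most $k$. So each $Y^{p,I}$ is positive, and its range consists of such vectors.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:phase}(i)]
Let $k=\max(1,\lfloor d/(C_2r)\rfloor)$ for a large constant $C_2$. The hypothesis says that $sk/d^3$ is large. Apply Lemma~\ref{lem:net}(a) to $\Delta'$ with $t=k/(200d)$. With probability at least $1-e^{-d}$ its conclusion holds, and then also $|\tr\Delta'|\le td^2$. It follows that $X=16(d^2\sigma-I)$ satisfies the hypothesis of Lemma~\ref{lem:schmidt}. Thus
\[
\sigma=\frac1{16}\sigma_1+\frac{15}{16}\cdot\frac I{d^2}
\]
for a state $\sigma_1$ of Schmidt number at most $k$. It suffices to extract a maximally entangled state of rank $k$ from $\rho$ with success probability at least $1/16$. There is nothing to do if $k=1$, so assume $kr\le d/C_2$.

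We use an exact form of state merging~\cite{HOW}. View $G/\|G\|_2$ as a purification of $\rho$. Alice measures which of $\lfloor d/k\rfloor$ disjoint blocks of $k$ coordinates her system lies in, declaring failure on the leftover coordinates. The part of $G$ in block $j$ is a $kr\times d$ Gaussian matrix $G^{(j)}$, whose rows are indexed by Alice and the environment and whose columns are indexed by Bob. With probability at least $1-Ce^{-cd}$, each $G^{(j)}$ has least singular value at least $\sqrt d/2$ (see \cite[Theorem~4.6.1]{Ver}), and $\|G\|_2^2\le2d^2r$.

On hearing $j$, Bob can therefore apply a contraction $B_j:\C^d\to\C^k\ot\C^r$ with $G^{(j)}B_j^{\mathsf T}=\frac{\sqrt d}2I_{kr}$. If this succeeds, his factor $\C^k$ is maximally entangled with Alice's system. The total success probability is $\lfloor d/k\rfloor\cdot dkr/(4\|G\|_2^2)\ge1/16$.
\end{proof}

\subsection{The exact threshold}
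For any operator $X$, let
\[
\beta(X)=\max_{\|v\|=1}\|(I\ot v^\dagger)X\|_2=\|\tr_1(XX^\dagger)\|^{1/2},
\]
where $\tr_1$ traces out Alice's factor. This is a norm, and it is unchanged by $\Gamma$. We prove the next lemma in Section~\ref{sec:sep}.

\begin{lemma}\label{lem:khintchine}
If $X$ is Hermitian and $\|X\|,\|X^\Gamma\|,\beta(X)\le\mu$, then $(C\mu\log d)I+X\in\mc S$.
\end{lemma}

In the following proposition the source is deterministic.

\begin{proposition}\label{prop:sharp}
Let $\rho$ be a fixed state proportional to $I+\Delta$, where $\eta=\|\Delta\|_\ot=O(\log^{-6}d)$, and let $\sigma\sim\mu_{d,s}$ with $s\ge d^3/\log^3d$. There is $\delta=O(\log^{-1/2}d)$ such that, with high probability, $\rho\sto\sigma$ implies that $\sigma+\delta I/d^2\in\mc S$.
\end{proposition}

\begin{proof}
Let $M=I+\hat\Delta'$, using the truncation of $G'$. Let $W$ be the witness nearest to $-M$ in Frobenius norm. By Moreau's decomposition for the cone $\mc S$ and its dual,
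\begin{equation}\label{eq:moreau}
M+W\in\mc S,\qquad\tr(WM)=-\|W\|_2^2,\qquad\|W\|_2=\operatorname{dist}(M,\mc S)\le\|\hat\Delta'\|_2.
\end{equation}
Projection onto a convex set is $1$-Lipschitz, so \eqref{eq:conc} (with $s$ in place of $r$) applies to $1$-Lipschitz functions of $W$. The law of $W$ is invariant under local unitaries, so $\E W=wI$ for some $w\ge0$. By \eqref{eq:moreau} we have $\tr W\le-\tr(W\hat\Delta')\le\|\hat\Delta'\|_2^2$. Since $\E\|\Delta'\|_2^2=d^4/s$, this gives $w\le Cd^2/s$.

Let $m^2=\E\|W\|_2^2$. By invariance, $\E\|(I\ot v^\dagger)W\|_2^2=m^2/d$ for each unit vector $v\in\C^d$. Applying \eqref{eq:conc} over nets of the unit spheres of $\C^d$ and $\C^{d^2}$, we find that with high probability
\begin{equation}\label{eq:Wnorms}
m\le\|W\|_2+C\sqrt{d/s},\qquad\beta(W)\le C\big(m/\sqrt d+\sqrt{d/s}\big),\qquad\|W\|,\|W^\Gamma\|\le Cd/\sqrt s.
\end{equation}

Next consider $\mc Y=\{\Delta^{A,B}:\|A\|_2,\|B\|_2\le1\}$. Every $Y\in\mc Y$ has $|\tr Y|\le\eta$. By \eqref{eq:polar}, the vector $(I\ot y^\dagger)\Delta(x'\ot y')$ has length at most $2\eta$ for all unit $y,x',y'$. Summing over the rows of $B,A',B'$ gives
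\[
\|(A\ot B)\Delta(A'\ot B')^\dagger\|_2\le2\eta\|A\|\|B\|_2\|A'\|_2\|B'\|_2,
\]
and the operator norm may equally be placed on any one of the four matrices. So, by Lemma~\ref{lem:entropy}, the set $\mc Y$ has diameter at most $4\eta$ and entropy integral at most $C\eta\sqrt d\log d$, both in the Frobenius metric. By \eqref{eq:conc}, the process $Y\mapsto\tr((W-wI)Y)$ has subgaussian increments of size $Cs^{-1/2}\|Y-Y'\|_2$. Dudley's inequality \cite[Theorem~8.1.6]{Ver} now shows that with high probability
\begin{equation}\label{eq:WY}
\sup_{Y\in\mc Y}|\tr(WY)|\le C\eta\big(d^2/s+\sqrt{d/s}\,\log d\big)\le C\eta d^{-1}\log^3d.
\end{equation}

Suppose that \eqref{eq:Wnorms} and \eqref{eq:WY} hold, that $\hat G'=G'$, and that $d^2/2\le\tr M\le2d^2$. If $\rho\sto\sigma$, then $M=\sum_it_i(I+\Delta)^{A_i,B_i}$ with $t_i\ge0$ and $\|A_i\|_2=\|B_i\|_2=1$. Taking traces gives $\sum_it_i\le4d^2$. Each $I^{A_i,B_i}$ is separable, so
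\[
\|W\|_2^2=-\tr(WM)\le\sum_it_i|\tr(W\Delta^{A_i,B_i})|=O(d\log^{-3}d).
\]
By \eqref{eq:Wnorms}, the three norms in Lemma~\ref{lem:khintchine} are then $O(\log^{-3/2}d)$ for $X=-W$. Hence $\delta'I-W\in\mc S$ for some $\delta'=O(\log^{-1/2}d)$. Adding $M+W\in\mc S$ and dividing by $\tr M$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:phase}(iii)]
If $s\ge(1+\eps)s_0$, then $\sigma$ is separable with high probability. If $s\le d^3/\log^3d$, part (ii) applies. For the remaining range we use the following form of the result of Aubrun, Szarek and Ye \cite[Sections~3 and~4]{ASY}. If $s/d^2\to\infty$ and $s\le s_0$, then the least $t$ for which $\sigma+(t-1)I/d^2\in\mc S$ is $(1+o(1))\sqrt{s_0/s}$, in probability.

So for $d^3/\log^3d\le s\le(1-\eps)s_0$, with high probability $\sigma+(\eps/3)I/d^2\notin\mc S$. By Lemma~\ref{lem:net}(a), with high probability $\|\Delta\|_\ot\le C\sqrt{d/r}\le C\log^{-6}d$. Condition on $\rho$ and apply Proposition~\ref{prop:sharp}.
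\end{proof}

\section{Prescribed targets}\label{sec:fixed}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}(i)]
With high probability $\rho$ is not PPT. For $r\ge d$ this is \cite[Theorem~4]{Aub}. For $r<d$ it holds almost surely, since the rank of a PPT state is at least the rank of each marginal~\cite{HSTT}. Choose $t_d\in(0,1)$ so small that $\P[-t_d<\lambda_{\min}(\rho^\Gamma)<0]\le1/d$ for all $r\le4d^2$. Let $F$ be the swap operator, and let $\omega_d$ be the Werner state with $\tr(F\omega_d)=-t_d$. It is entangled, as $F$ is a witness.

The rest is the standard reduction to Werner states~\cite{HH,DCLB}. With high probability, $\rho^\Gamma$ has a unit eigenvector $(I\ot B^\dagger)\sum_ie_i\ot e_i$ with eigenvalue $-\lambda\le-t_d$. Then $\|B\|\le1$ and $\tr(F\rho^{I,B})=-\lambda$. Bob applies the filter $\sqrt{t_d/\lambda}\,B$, and on failure the parties prepare $e_1\ot e_2$. Averaging the result over $U\ot U$ gives $\omega_d$.
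\end{proof}

For (ii) we need three ingredients. The first is a sufficient condition for separability, proved in Section~\ref{sec:sep}.

\begin{theorem}\label{thm:ppt}
For all $K,\delta>0$ there is $\eta>0$ such that the following holds in every dimension. If $D$ is Hermitian and
\[
I+D\ge0,\qquad I+D^\Gamma\ge0,\qquad\|D\|_2\le K,\qquad\|D\|_\ot\le\eta,
\]
then $(1+\delta)I+D\in\mc S$.
\end{theorem}

Let $\mc C_L$ be the convex hull of all states, all partial transposes of states, and all operators $\pm LP$ with $P$ a pure product state.

\begin{corollary}\label{cor:decomp}
For each $\delta>0$ there is $L$ such that, in every dimension, each witness of trace $1$ is within Frobenius distance $\delta$ of $(1+\delta)\mc C_L$.
\end{corollary}

\begin{proof}
Take $K=(1+\delta)/\delta$ and $L=1/\eta$. Let $\mc C'$ be the convex hull of $\mc C_L$ and the Frobenius ball of radius $1/K$. The hypotheses of Theorem~\ref{thm:ppt} say exactly that $\tr(XD)\ge-1$ for all $X\in\mc C'$. The conclusion says that $\tr(WD)\ge-(1+\delta)$ for every witness $W$ of trace $1$. By the bipolar theorem, $W\in(1+\delta)\mc C'$. Since $0\in\mc C_L$, this suffices.
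\end{proof}

The second ingredient is a covering bound that needs no Lipschitz condition. It is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:warren}
Let $f$ be a polynomial map of degree at most $4$ from $\mathbb R^n$ to a Euclidean space, and let $0<\delta\le1$. Any $\delta$-separated set of values of $f$ in the unit ball has at most $(C/\delta)^{2n}$ elements.
\end{lemma}

The third is Aubrun's theorem, with a margin.

\begin{lemma}\label{lem:margin}
For $\eps>0$ there are $\kappa\in(0,1/2)$ and $c_\eps>0$ such that, for large $d$ and $r\ge(4+\eps)d^2$, we have $\Delta,\Delta^\Gamma\ge-(1-\kappa)I$ with probability at least $1-e^{-c_\eps r}$.
\end{lemma}

\begin{proof}
Let $\alpha=4+\eps$ and $r_0=\lfloor\alpha d^2\rfloor$. For $r=r_0$, the least eigenvalues of $\Delta^\Gamma$ and $\Delta$ converge in probability to $-2/\sqrt\alpha$ and $-2/\sqrt\alpha+1/\alpha$, by \cite[Theorem~2]{Aub} and the Bai--Yin theorem~\cite{BS}. Both limits exceed $-1$. By \eqref{eq:conc} the expectations converge too. For $r\ge r_0$, the matrix $\Delta$ is the average of the corresponding matrices built from $r_0$ of the columns of $G$. As $\lambda_{\min}$ is concave, both expectations are at least their values at $r_0$. Now apply \eqref{eq:conc} again.
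\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}(ii)]
Fix a witness $W$ with $\tr(W\tau)<0$, and let
\[
\mc W=\{W^{A,B}:\tr W^{A,B}=1\}.
\]
If $\rho\sto\tau$, then $\tr(W^{A,B}\rho)<0$ for some $A,B$. This witness is nonzero, so it has positive trace by \eqref{eq:GB}. After rescaling, we obtain $V\in\mc W$ with $\tr(V\Delta)<-1$. We show that such a $V$ is unlikely to exist.

Take $\kappa$ from Lemma~\ref{lem:margin}, let $\delta$ be small in terms of $\kappa$, and take $L$ from Corollary~\ref{cor:decomp}. By Lemmas~\ref{lem:margin} and~\ref{lem:net}(a), except with probability $e^{-c_\eps r}$ (for a smaller $c_\eps$) we have $\Delta,\Delta^\Gamma\ge-(1-\kappa)I$ and $L\|\Delta\|_\ot\le1/2$. Then
\begin{equation}\label{eq:CL}
\tr(X\Delta)\ge-(1-\kappa)\qquad\text{for all }X\in\mc C_L.
\end{equation}

Let $\delta_j=2^{-j}\delta$, and let $\mc N_j$ be a maximal $\delta_j$-separated subset of $\mc W$ in Frobenius norm. By \eqref{eq:GB} and Lemma~\ref{lem:warren} with $n=4d^2$, we have $|\mc N_j|\le(C/\delta_j)^{8d^2}$. For each element of $\mc N_0$, fix a decomposition $(1+\delta)X+E$ with $X\in\mc C_L$ and $\|E\|_2\le\delta$, and let $\mc E_0$ be the set of these matrices $E$. For $j\ge1$, let $\mc E_j$ be the set of elements of $\mc N_j-\mc N_{j-1}$ with Frobenius norm at most $3\delta_j$. Every $V\in\mc W$ can then be written as
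\[
V=(1+\delta)X+\sum_{j\ge0}E_j,\qquad X\in\mc C_L,\quad E_j\in\mc E_j.
\]
The sets $\mc E_j$ are deterministic, $|\mc E_j|\le(C/\delta_j)^{16d^2}$, and $r\ge d^2$. So \eqref{eq:bern} and a union bound show that, with probability at least $1-e^{-r}$, we have $|\tr(E\Delta)|\le C\delta_j\log(1/\delta_j)$ for all $j$ and all $E\in\mc E_j$. Together with \eqref{eq:CL}, this gives
\[
\tr(V\Delta)\ge-(1+\delta)(1-\kappa)-C\delta\log(1/\delta)>-1\qquad\text{for all }V\in\mc W.\qedhere
\]
\end{proof}

\section{Separability estimates}\label{sec:sep}

It remains to prove Lemma~\ref{lem:khintchine} and Theorem~\ref{thm:ppt}. Both come from testing Alice's side against a standard complex Gaussian vector $x\in\C^d$. For $X=\sum_{i,j}e_ie_j^\dagger\ot X_{ij}$, put
\[
X(x)=\sum_{i,j}\bar x_ix_jX_{ij},\qquad X^\circ(x)=X(x)-\tr_1X.
\]
Note that $X^\Gamma(x)=X(\bar x)$. If $W$ is a witness of trace $1$, then $W(x)\ge0$, $\E\tr W(x)=1$ and $\E(\tr W(x))^2\le2$. Wick's formula gives $\tr(WX)=\E\tr(W(x)X^\circ(x))$. Hence, for a constant $t\ge0$ and a random variable $\xi\ge0$,
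\begin{equation}\label{eq:test}
X^\circ(x)\ge-(t+\xi)I\quad\text{implies}\quad\tr(WX)\ge-t-(2\E\xi^2)^{1/2}.
\end{equation}
Wick's formula also gives
\begin{equation}\label{eq:wick}
\E\tr X^\circ(x)^\ell=\sum_\pi\sum_{i_1,\dots,i_\ell}\tr\big(X_{i_1i_{\pi(1)}}\cdots X_{i_\ell i_{\pi(\ell)}}\big),
\end{equation}
where $\pi$ runs over permutations of $\{1,\dots,\ell\}$ without fixed points. We view the term for $\pi$ as a tensor network with a copy of $X$ at each vertex $h\in\{1,\dots,\ell\}$. A \emph{Bob edge} joins $h$ to $h+1$ (mod $\ell$), and an \emph{Alice edge} joins $h$ to $\pi(h)$. There are no loops. For Hermitian $X$, the matrix obtained by separating one Bob index of $X$ from its other three indices has operator norm $\beta(X)$.

\begin{proof}[Proof of Lemma~\ref{lem:khintchine}]
This is a form of the iterated noncommutative Khintchine inequality~\cite{HP}. In a term of \eqref{eq:wick}, fix the index on the Bob edge from $\ell$ to $1$, and contract the vertices in the order $1,\dots,\ell$. Each vertex has one incoming and one outgoing Bob edge. According to which of its Alice edges are incoming, it acts as a linear map of norm $\|X\|$, $\|X^\Gamma\|$ or $\beta(X)$, tensored with an identity. So each term is at most $d\mu^\ell$ in absolute value. Taking $\ell=2\lceil\log d\rceil$ gives $(\E\|X^\circ(x)\|^2)^{1/2}\le(\ell!\,d)^{1/\ell}\mu\le C\mu\log d$. By \eqref{eq:test}, we have $\tr(WX)\ge-C\mu\log d$ for every witness of trace $1$, which is the claim.
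\end{proof}

From now on, asymptotic notation refers to a sequence of operators, whose dimensions are arbitrary. The next lemma is in the spirit of the fourth moment theorem of Nualart and Peccati~\cite{NP}. When $\beta(X)$ is small, only two terms of \eqref{eq:wick} survive, and these see the spectra of $X$ and $X^\Gamma$.

\begin{lemma}\label{lem:spectrum}
Fix $t\ge0$ and $K>0$. Suppose that $X$ is Hermitian, $\|X\|_2\le K$, $\beta(X)\to0$ and $X,X^\Gamma\ge-(t+o(1))I$. Then $X^\circ(x)\ge-(t+\xi)I$ for some $\xi\ge0$ with $\E\xi^2\to0$.
\end{lemma}

\begin{proof}
Fix $\ell\ge3$. In \eqref{eq:wick}, suppose that some two cyclically consecutive vertices share either no Alice edge or two Alice edges. Contracting this pair first gives a tensor of Frobenius norm at most $\beta(X)K$. Contracting two tensors along all their common edges is submultiplicative in Frobenius norm, so the whole term is at most $\beta(X)K^{\ell-1}=o(1)$ in absolute value. Otherwise each consecutive pair shares exactly one Alice edge, and $\pi$ is one of the two rotations $h\mapsto h\pm1$. Therefore
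\begin{equation}\label{eq:two}
\E\tr X^\circ(x)^\ell=\tr X^\ell+\tr(X^\Gamma)^\ell+o(1).
\end{equation}

Fix $\eps>0$ and $j\in\mathbb N$, and let
\[
\varphi(u)=u^4\Big(\frac{K-u}{K+t+2\eps}\Big)^{2j},\qquad\zeta=\frac{K+t+\eps}{K+t+2\eps}<1.
\]
This polynomial is nonnegative. It is at most $\zeta^{2j}u^4$ on $[-t-\eps,K]$, and at least $u^4$ for $u\le-t-2\eps$. Put $\xi=\max(0,-t-\lambda_{\min}(X^\circ(x)))$. By \eqref{eq:two},
\[
\E\xi^4\le(2\eps)^4+\E\tr\varphi(X^\circ(x))\le(2\eps)^4+2K^4\zeta^{2j}+o(1).
\]
Let $j\to\infty$ and then $\eps\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ppt}]
Consider a sequence of operators $D$ satisfying the hypotheses with $\eta\to0$, and any sequence of witnesses $W$ of trace $1$. It suffices to prove that $\tr(WD)\ge-1-o(1)$.

\emph{Step 1: splitting the local spaces.} Let $a_1\ge a_2\ge\cdots$ and $b_1\ge b_2\ge\cdots$ be the eigenvalues of $\tr_2D^2$ and $\tr_1D^2$, padded with zeros. Their total is at most $2K^2$. Since the harmonic series diverges, we can choose $k\le\eta^{-1/2}$ such that $\theta^2=a_k+b_k$ satisfies $k\theta^2\to0$. Let $p_0$ and $q_0$ project onto the top $\min(k-1,d)$ eigenvectors of the two operators, and put $p_1=I-p_0$ and $q_1=I-q_0$. After applying local unitaries, we may assume that these projections are diagonal.

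Split $D$ into the sixteen blocks
\[
D^{ij}_{ab}=(p_i\ot q_a)D(p_j\ot q_b),\qquad i,j,a,b\in\{0,1\}.
\]
Every block with $a=1$ has $\beta\le\theta$, and the analogous statement holds on Alice's side.

\emph{Step 2: negligible blocks.} Suppose that at most one of $i,j,a,b$ equals $1$. Fixing three indices of the block in ranges of size at most $k$, and using \eqref{eq:polar}, shows that its Frobenius norm is at most $2\eta k^{3/2}=o(1)$. By \eqref{eq:GB}, these five blocks contribute $o(1)$ to $\tr(WD)$.

Let $R=D^{00}_{11}+D^{01}_{11}+D^{10}_{11}$, so that $\beta(R)\le3\theta$. If an operator $Z$ satisfies $Z=(p_0\ot I)Z$, then $\|Z\|\le\sqrt k\,\beta(Z)$. This applies to each block of $R$ and of $R^\Gamma$, or to its adjoint. So $\|R\|,\|R^\Gamma\|\le3\sqrt k\,\theta=o(1)$. Lemma~\ref{lem:spectrum} with $t=0$ and \eqref{eq:test} give $\tr(WR)\ge-o(1)$. Exchanging Alice and Bob handles $D^{11}_{00}+D^{11}_{01}+D^{11}_{10}$ in the same way.

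The five remaining blocks sum to $D_*=H+J+J^\dagger$, where
\[
H=D^{11}_{11},\qquad J=U+V^\Gamma,\qquad U=(p_1\ot q_1)D(p_0\ot q_0),\qquad V=(p_1\ot q_1)D^\Gamma(p_0\ot q_0).
\]

\emph{Step 3: a Schur complement.} Test the inequality $I+D\ge0$ on vectors $z-U^\dagger z$, with $z$ in the range of $p_1\ot q_1$. Since $\|D^{00}_{00}\|_2=o(1)$, we get $H-UU^\dagger\ge-(1+o(1))I$. In the same way, $H^\Gamma-VV^\dagger\ge-(1+o(1))I$.

For $Z\ge0$ we have $\|Z^\Gamma\|\le\|\tr_1Z\|$, because the maps $A\mapsto\tr(A)I\pm A^{\mathsf T}$ are completely positive. As $\beta(U),\beta(V)\le\theta$, both $(UU^\dagger)^\Gamma$ and $(VV^\dagger)^\Gamma$ have operator norm at most $\theta^2$. Put
\[
Y=UU^\dagger+(VV^\dagger)^\Gamma,\qquad X=H-Y.
\]
Then $X,X^\Gamma\ge-(1+o(1))I$. Moreover $\|X\|_2\le K+2K^2$, $\beta(X)\le(1+2K)\theta$ and $\|\tr_1Y\|\le2\theta^2$. Since $X^\circ(x)$ is supported on the range of $q_1$, Lemma~\ref{lem:spectrum} gives $X^\circ(x)\ge-(1+\xi)q_1$ with $\E\xi^2\to0$.

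\emph{Step 4: completing the square.} We have $\tr_1J=0$ and $J(x)=q_1J(x)q_0$. Put $N=J(x)J(x)^\dagger-Y(x)$. Then
\[
0\le(q_0+J(x))(q_0+J(x))^\dagger+(1+\xi)q_1+X^\circ(x)=I+D_*^\circ(x)+N+\tr_1Y+\xi q_1.
\]
Pairing with $W(x)\ge0$ and taking expectations gives
\begin{equation}\label{eq:final}
0\le1+\tr(WD_*)+\E\tr(W(x)N)+o(1).
\end{equation}

Let $x_i=p_ix$. In $J(x)=U(x)+V(\bar x)$, the first term is linear in $x_0$ and the second is antilinear. So
\[
\E[J(x)J(x)^\dagger\mid x_1]=(UU^\dagger)(x)+(VV^\dagger)(\bar x)=Y(x).
\]
Thus $Y(x)\ge0$ and $\E[N\mid x_1]=0$. Also $N$ is an even function of $x_0$, while $W(x)-W(x_0)-W(x_1)$ is odd. It follows that
\[
\E\tr(W(x)N)=\E\tr(W(x_0)N)\le\E\tr\big(W(x_0)J(x)J(x)^\dagger\big).
\]
Finally, $\beta(U),\beta(V)\le\theta$ gives $\E[J(x)J(x)^\dagger\mid x_0]\le4\theta^2\|x_0\|^2I$. The last expectation is therefore at most $4\theta^2\E[\|x_0\|^2\tr W(x_0)]\le Ck\theta^2=o(1)$. By \eqref{eq:final}, we have $\tr(WD_*)\ge-1-o(1)$, and with Step 2 this completes the proof.
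\end{proof}

\appendix
\section{Covering estimates}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:net}]
For (a), let $\mc V$ be the set of matrices with rank at most $k$ and Frobenius norm at most $1$. Each is the product of a $d\times k$ contraction and a $k\times d$ matrix of Frobenius norm at most $1$. So volume bounds give a $\frac18$-net of $\mc V$ of size $e^{Ckd}$. The difference between a point and its approximation lies in $\frac18(\mc V+\mc V)$, by the singular value decomposition. Hence $\sup_{u,v\in\mc V}|\langle u,\Delta v\rangle|$ is at most twice the maximum over the net. Apply \eqref{eq:bern} to the Hermitian and anti-Hermitian parts of $vu^\dagger$, and take a union bound.

For (b), argue in the same way with the bilinear form $\tr((a\ot b)\Delta)$ on Hermitian contractions of rank at most $k$, using nets in operator norm. Here $\|a\ot b\|_2\le k$ and $\|a\ot b\|\le1$, so \eqref{eq:bern} with $t=k^2/4$ gives the bound $2e^{-crk^2}$ for each pair.
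\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:entropy}]
An $a\times b$ Gaussian matrix has expected operator norm $O(\sqrt a)$. The dual Sudakov inequality \cite[Section~3.3]{LT} therefore gives $\log N(u)\le Ca/u^2$ for the Frobenius unit ball. For $u\le b^{-1/2}$, first cover at radius $b^{-1/2}$ and then use the volume bound, obtaining $\log N(u)\le Cab\log(3/(u\sqrt b))$. Integrating up to $\delta$ proves the first claim. The second follows from the volume bound $N(u)\le(3/u)^{2ab}$ for $u\le1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:warren}]
We use Dudley's random separation argument~\cite{Dud} together with Warren's theorem~\cite{War}. The latter says that $m\ge n$ real polynomials of degree at most $4$ in $n$ variables take at most $(16em/n)^n$ sign patterns in $\{\pm1\}^m$.

Let $w_1,\dots,w_N$ be the separated points, where we may assume $\log N\ge n$. The angle between $(w_i,1)$ and $(w_j,1)$ is at least $\delta/2$ for $i\ne j$. So a standard Gaussian affine functional has opposite signs at $w_i$ and $w_j$ with probability at least $\delta/(2\pi)$. By a union bound, some $m=\lceil4\pi\delta^{-1}\log N\rceil$ affine functionals give all $N$ points distinct sign patterns in $\{\pm1\}^m$. Composing these with $f$, Warren's theorem gives $e^u\le Cu/\delta$ for $u=(\log N)/n$. Since $u\le e^{u/2}$, we obtain $e^{u/2}\le C/\delta$, as required.
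\end{proof}

\end{document}
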